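\documentclass[11pt,letterpaper,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\ubce}{\mathrm{UBCE}}
\DeclareMathOperator{\off}{off}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title[Block Jacobi Methods with a Cosine Condition]{Lower Bounds for Block Jacobi Methods with a Cosine Condition}
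\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The paper studies how the convergence of the block Jacobi method for real symmetric matrices depends on the block size, in exact arithmetic. The usual convergence theory requires the singular values of the diagonal blocks of each transformation to be at least some $\gamma>0$, and enforces this by permuting the eigenvectors of the pivot submatrix. We let these permutations be chosen in the best possible way. Suppose there are $m\geq3$ diagonal blocks of order $b$. For the column-wise strategies with permutations, the best worst-case constant in the one-sweep off-norm estimate $S^2(A')\leq\eta S^2(A)$ is $1-(b+1)^{-(m-2)}$, up to an additive error of at most $(mb\gamma)^2$. For the standard $\gamma$ this error is exponentially small in $b$. For an arbitrary cyclic strategy and $b\geq m$, the constant is at least $1-(2/b)^{(m-2)/2}$. Moreover, for every cyclic strategy and every $\gamma$ there is a matrix on which all admissible choices of permutations need at least $\sqrt{b/18}$ sweeps to halve the off-norm. The last bound, counted in steps, extends to every pivot sequence fixed in advance, provided that zero pivot blocks are skipped.
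\end{abstract}

\maketitle

\section{Introduction}

This paper was prompted by the size of the constants in the convergence theory of the block Jacobi method. Hari and Begovi\'c Kova\v{c}~\cite{HB} proved that one sweep under a serial strategy with permutations transforms a symmetric matrix $A$ into a matrix $A'$ with
\begin{equation}\label{strong}
S^2(A')\leq\eta\,S^2(A),\qquad \eta<1,
\end{equation}
provided that the transformations satisfy a cosine condition. Here $S$ is the off-norm and $\eta$ does not depend on $A$. For $m$ diagonal blocks of order $b$, their proof gives $1-\eta=2^{-\Theta(bm^2)}$. We want to know how much of this dependence on the partition is real.

The cosine condition goes back to Forsythe and Henrici~\cite{FH}. They showed that the serial element-wise method converges if the cosines of the rotation angles stay away from zero, and that otherwise an off-diagonal element can evade the pivots forever. Element-wise estimates of the form \eqref{strong} were obtained in \cite{HZ,Naz}. Drma\v{c}~\cite{Drm} found the block analogue of the condition, a lower bound $\gamma$ for the singular values of the diagonal blocks of each transformation. He enforced it, with $\gamma$ roughly $2^{-b}$, by a column permutation taken from a pivoted QR factorization. The results of \cite{Har,HB,BHc} rest on this condition, and such a pivoting step is also a part of the blocked algorithms analyzed in \cite{DLSW}. In the opposite direction, Begovi\'c Kova\v{c} and Hari~\cite{BHp} showed that one element-wise sweep can be arbitrarily slow under certain non-serial strategies. We know of no earlier lower bound in terms of the block size.

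Our aim is to find the limits of this theory. A block method is not determined by its pivot strategy, because usually many permutations satisfy the cosine condition. A bad example for pivoted QR would therefore say little about other rules. Our lower bounds hold for all admissible permutations at once, even if they are chosen with knowledge of the whole matrix, and for arbitrarily small $\gamma>0$. For $m\geq3$ blocks of order $b$ we prove the following.
\begin{itemize}
\item For the column-wise strategies with permutations from \cite[Theorem~3.1]{HB}, and for the row-cyclic strategy, the best constant in \eqref{strong} satisfies
\[
1-(b+1)^{-(m-2)}\ \leq\ \eta\ \leq\ 1-(b+1)^{-(m-2)}+(mb\gamma)^2.
\]
The left side is attained in expectation if the pivoted QR factorization is replaced by its randomly pivoted version.
\item For every cyclic strategy and $b\geq m$, the best constant satisfies
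\[
1-(2/b)^{(m-2)/2}\ \leq\ \eta\ \leq\ 1-(b+1)^{-2(m-2)}+(mb\gamma)^2.
\]
\item The slow progress can last. For every cyclic strategy and every $\gamma$, some matrix needs at least $\sqrt{b/18}$ sweeps before its off-norm is halved. If zero pivot blocks are skipped, the corresponding bound on the number of steps holds for every pivot sequence fixed in advance, including all quasi-cyclic ones.
\end{itemize}
Without the cosine condition, a constant independent of $b$ is available (Remark~\ref{rem:free}). So it is the condition itself that makes the dependence on $b$ unavoidable.

We use several known ideas. The upper bounds rely on volume sampling \cite{DRVW} and on its implementation by random pivoting \cite{CK,Epp}. The examples imitate the evading element of \cite{FH}. In a large block, the cosine condition can force a nearly complete exchange of the kind that it forbids in the element-wise case. To force such exchanges at prescribed steps we use perturbation theory for multiple eigenvalues \cite{Kato}, and we create couplings through distant auxiliary eigenvalues, as in the perturbation gadgets of \cite{KKR}.

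Section~2 contains the notation and the tools. Section~3 treats the serial strategies and Section~4 the general cyclic ones. In Section~5 we prove the bound on the number of sweeps. Section~6 lists what remains open. Three longer proofs are given in the Appendix.

\section{Basic concepts and notation}

\subsection{Block Jacobi method}

Let $\pi=(n_1,\ldots,n_m)$ be a partition of $n$ with $m\geq3$, and let $A=(A_{ij})$ be a real symmetric matrix partitioned accordingly. A \emph{pivot sequence} is a sequence $e_1,\ldots,e_T$ of two-element subsets of $\{1,\ldots,m\}$. Step $t$ of the method, with $e_t=\{i,j\}$, is
\[
A^{(t)}=U_t^\top A^{(t-1)}U_t,\qquad A^{(0)}=A.
\]
The orthogonal matrix $U_t$ differs from the identity only in the submatrix
\[
\widehat U=\begin{bmatrix}U_{ii}&U_{ij}\\U_{ji}&U_{jj}\end{bmatrix},
\]
which diagonalizes the corresponding \emph{pivot submatrix} of $A^{(t-1)}$. We put $S^2(A)=\sum_{i<j}\|A_{ij}\|_F^2$. A step reduces $S^2$ by the squared norm of the pivot block. If the diagonal blocks are diagonal, as is assumed in \cite{HB}, then $S$ is the usual off-norm. Each of our examples can be brought to that form by a block diagonal orthogonal similarity.

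The \emph{cosine condition} is
\begin{equation}\label{cos}
\sigma_{\min}(U_{ii})=\sigma_{\min}(U_{jj})\geq\gamma .
\end{equation}
Throughout the paper we assume $0<\gamma\leq\min_{i<j}(n_in_j+1)^{-1/2}$. Then \eqref{cos} can always be met by permuting the columns of $\widehat U$; see \cite{GTZ} or Lemma~\ref{lem:vs}(ii). For blocks of equal order $b$, the class $\ubce(\varrho)$ of \cite{HB}, $0<\varrho\leq1$, is given by \eqref{cos} with
\begin{equation}\label{gammab}
\gamma=\frac{3\varrho}{\sqrt{(4^b+6b-1)(b+1)}}.
\end{equation}
For unequal blocks, membership in $\ubce(\varrho)$ implies \eqref{cos} for some $\gamma>0$.

\subsection{Pivot strategies and the best constant}

Let $M=m(m-1)/2$. A \emph{cyclic} strategy repeats an ordering $\cO$ of all $M$ pairs, and one pass is a \emph{sweep}. The class $\mathcal B_c^{(m)}$ of \emph{column-wise orderings with permutations} \cite{HB} visits the block-columns $p=2,\ldots,m$ in turn. Within column $p$ it uses the order
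\[
\{\tau_p(1),p\},\ldots,\{\tau_p(p-1),p\},
\]
where $\tau_p$ is a permutation of $\{1,\ldots,p-1\}$.

\begin{Definition}
The \emph{best constant} of a cyclic ordering $\cO$ is
\[
\eta_\gamma(\pi,\cO)=\sup_{S(A)>0}\ \min\ \frac{S^2(A^{(M)})}{S^2(A)},
\]
where the minimum is taken over all ways of performing one sweep on $A$ subject to \eqref{cos}.
\end{Definition}

If some rule for choosing the transformations satisfies \eqref{cos} and \eqref{strong} for all $A$, then $\eta\geq\eta_\gamma(\pi,\cO)$.

\subsection{Paths and runs}

For the lower bounds it is convenient to keep $A$ fixed and to move the blocks. A \emph{partitioned space} is a Euclidean space with an orthogonal decomposition $V_1\oplus\cdots\oplus V_m$. Zero summands are allowed, and direct sums of partitioned spaces are formed block by block. Operators on a subspace are extended by zero.

\begin{Definition}
Fix a pivot sequence $e_1,\ldots,e_T$. A \emph{path} is a sequence of orthogonal decompositions $V_1^{(t)}\oplus\cdots\oplus V_m^{(t)}$, $0\leq t\leq T$, with orthogonal projectors $P_l^{(t)}$, such that $V_l^{(0)}=V_l$ and
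\[
P_l^{(t)}=P_l^{(t-1)}\ \ (l\notin e_t),\qquad
\|P_l^{(t)}-P_l^{(t-1)}\|_2\leq\sqrt{1-\gamma^2}\ \ (l\in e_t).
\]
For $e_t=\{i,j\}$ put $Q_t=P_i^{(t)}+P_j^{(t)}=P_i^{(t-1)}+P_j^{(t-1)}$, and let $W_t$ be its range. Step $t$ \emph{splits} a symmetric operator $H$ if $P_i^{(t)}HP_j^{(t)}=0$, that is, if $P_i^{(t)}$ commutes with the \emph{compression} $Q_tHQ_t$. A \emph{run} for $A$ is a path whose steps all split $A$.
\end{Definition}

Along a path the dimensions of the blocks are constant, and
\begin{equation}\label{cos2}
\|P_l^{(t-1)}u\|\geq\gamma\|u\|,\qquad u\in V_l^{(t)}.
\end{equation}
A path can be restricted to any subspace that is invariant under all its projectors. An execution of the method that satisfies \eqref{cos} gives a run, with $V_l^{(t)}$ spanned by the $l$th block-column of $U_1\cdots U_t$. Every run arises in this way.

For a path and an operator $Y$ define
\[
Y_{[0]}=Y,\qquad Y_{[t]}=Y_{[t-1]}-Q_tY_{[t-1]}Q_t .
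\]
This is a coordinate-free form of the Jacobi annihilators of \cite{HZ,HB}. Let $\off(A)=A-\sum_lP_l^{(0)}AP_l^{(0)}$. On a run for $A$, induction on $t$ gives
\begin{equation}\label{offt}
\off(A)_{[t]}=A-\sum_lP_l^{(t)}AP_l^{(t)},\qquad S^2(A^{(t)})=\tfrac12\|\off(A)_{[t]}\|_F^2 .
\end{equation}

The next lemma describes what the cosine condition forces. By a \emph{spectral subspace} we mean a sum of eigenspaces of the compression, regarded as an operator on $W_t$.

\begin{Lemma}\label{lem:force}
Let step $t$, with $e_t=\{i,j\}$, split $H$, and let $E=E_i\oplus E_j$ be a spectral subspace. Suppose that $\|P_j^{(t-1)}u\|<\gamma$ for all unit vectors $u\in E_i$, and $\|P_i^{(t-1)}u\|<\gamma$ for all unit vectors $u\in E_j$. Then $E\cap V_i^{(t)}$ and $E\cap V_j^{(t)}$ are spanned by eigenvectors of the compression, and their dimensions are $\dim E_i$ and $\dim E_j$.
\end{Lemma}

\begin{proof}
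The new projectors commute with the compression. Hence the two intersections are invariant under it, and their sum is $E$. By \eqref{cos2}, $V_i^{(t)}\cap E_j=\{0\}$, so $\dim(E\cap V_i^{(t)})\leq\dim E_i$. The same holds with $i$ and $j$ interchanged, and so both inequalities are equalities.
\end{proof}

In particular, a spectral subspace that lies in one block stays in that block. If the pivot block is zero and the two diagonal blocks have disjoint spectra, the step does not change the decomposition. We call such a step \emph{idle}.

All examples are built from the following matrices.

\begin{Lemma}\label{lem:flat}
For every $d\geq2$ there is a nonsingular symmetric tridiagonal matrix
\[
J_d=\begin{bmatrix}0&g^\top\\ g&D\end{bmatrix},\qquad g\in\R^{d-1},
\]
with simple eigenvalues, whose unit eigenvectors all have first component $\pm d^{-1/2}$. For $d\geq3$, its $(2,2)$ entry is nonzero and its trailing principal submatrix of order $d-2$ is nonsingular.
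\end{Lemma}

\begin{proof}
Let $\sigma=d(d-1)/2$. Tridiagonalize $\diag(1,2,\ldots,d-1,-\sigma)$ by an orthogonal matrix with first column $d^{-1/2}(1,\ldots,1)^\top$, and call the result $J$. Then $(J^k)_{11}$ is the mean of the $k$th powers of the eigenvalues. Thus $J_{11}=0$ and $J_{12}^2J_{22}=(\sigma^2-\sigma^3)/d$, which is nonzero for $d\geq3$. Finally, $\det J$ equals $-J_{12}^2$ times the trailing minor of order $d-2$.
\end{proof}

Suppose that $J_d$ is a pivot submatrix, with its first coordinate vector $u$ in block $i$ and the other coordinate vectors in block $j$. Whichever eigenvector is given to block $i$, only the fraction $1/d$ of $\|u\|^2$ remains there. By Lemma~\ref{lem:force} the same happens if $J_d$ is only a direct summand of the pivot submatrix, with a separated spectrum.

\subsection{Limits of runs}

The paths in a given space form a compact set, and a limit of runs for $A_k\to A$ is a run for $A$. If sets of paths depend on a parameter tending to zero, a \emph{limit path} is a limit of members of these sets along some sequence of parameter values. We use compactness in the following way. If a continuous function of the path satisfies a strict inequality on all limit paths, then it satisfies it on all paths of the set once the parameter is small enough.

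\begin{Lemma}\label{lem:first}
Let $A_\delta=N+\delta X+o(\delta)$ be symmetric, where $N$ commutes with all $P_l^{(0)}$. Consider a limit path of runs for $A_\delta$, $\delta\to0$. Its projectors commute with $N$. If $E$ is the projector onto an eigenspace of $N$, the restriction of the path to that eigenspace is a run for $EXE$. Moreover, $\delta^{-1}\off(A_\delta)_{[t]}\to\off(X)_{[t]}$.
\end{Lemma}

\begin{proof}
The last assertion follows by continuity. Let $P_l$ be the projectors after step $t$ of the run for $A_\delta$. By \eqref{offt}, $A_\delta P_l-P_lA_\delta=O(\delta)$, and hence $NP_l-P_lN=O(\delta)$. This gives the first assertion. Adding a multiple of $I$ to $A_\delta$ does not change its runs, so we may assume $NE=0$. Then $NP_lE=O(\delta)$. With the pseudoinverse $N^+$ and $e_t=\{i,j\}$,
\[
EP_iNP_jE=(NP_iE)^\top N^+(NP_jE)=O(\delta^2).
\]
Divide the equation $EP_iA_\delta P_jE=0$ by $\delta$ and pass to the limit.
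\end{proof}

The next lemma shows how an auxiliary space $\cZ$ can change the operator that is split on $\cX$ from one step to another.

\begin{Lemma}\label{lem:second}
Let $\cX$ and $\cZ$ be partitioned spaces. Let $K$ be symmetric on $\cX$, and let $N$, $G$ be symmetric on $\cZ$, with $N$ nonsingular and commuting with all $P_l^{(0)}$. Let $B:\cX\to\cZ$ satisfy $P_l^{(0)}BP_l^{(0)}=0$ for all $l$. Put $N_\delta=N+\delta G$ and
\begin{equation}\label{Adelta}
A_\delta=\begin{bmatrix}\delta^2(K+B^\top N_\delta^{-1}B)&\delta B^\top\\ \delta B&N_\delta\end{bmatrix}.
\end{equation}
Every limit path of runs for $A_\delta$ leaves $\cX$ invariant. On $\cX$, its step $t$ splits
\[
K+Z_t^\top N^{-1}Z_t,\qquad Z_t=(I-Q_t)B_{[t]}Q_t.
\]
\end{Lemma}

\begin{proof}
See Appendix~\ref{app:second}.
\end{proof}

Finally, two small matrices can determine the transformations while a single large element carries almost all of the off-norm.

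\begin{Lemma}\label{lem:load}
Let $C_1$, $C_2$ be symmetric operators on partitioned spaces $\cX_1$, $\cX_2$, and let the $l$th block of $\cX_1\oplus\cX_2$ have dimension at most $n_l$ for each $l$. Let $x\in\cX_1$ and $y\in\cX_2$ be unit vectors lying in blocks with different indices. Suppose that $\|(yx^\top)_{[T]}\|_F^2>\beta$ on every direct sum of a run for $C_1$ and a run for $C_2$. Then there is a symmetric matrix $A$ with partition $\pi$ and $S(A)>0$ such that $S^2(A^{(T)})>\beta S^2(A)$ on all its runs.
\end{Lemma}

\begin{proof}
Embed $\cX_1\oplus\cX_2$ in $\R^n$ block by block. Let $N$ equal $0$ on $\cX_1$, $I$ on $\cX_2$ and $2I$ on the orthogonal complement. Put
\[
A=N+\delta\big(\kappa(C_1\oplus C_2)+xy^\top+yx^\top\big),\qquad\kappa>0 .
\]
By Lemma~\ref{lem:first}, every limit path for $\delta\to0$ restricts to runs for $C_1$ and $C_2$. Along the corresponding sequence, $S^2(A^{(T)})/S^2(A)$ tends to $\|(yx^\top)_{[T]}\|_F^2+O(\kappa)$, where the error bound does not depend on the path. The runs for $C_1$ and $C_2$ form compact sets. Hence it suffices to choose first $\kappa$ and then $\delta$ small.
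\end{proof}

\section{Serial strategies with permutations}

\subsection{Volume sampling}

Let $\widehat U$ diagonalize the pivot submatrix, and let $X$ consist of its first $n_i$ rows. \emph{Volume sampling} gives the columns with indices in $\cI$, $|\cI|=n_i$, to block $i$ with probability $\det(X_\cI)^2$. These numbers sum to one by the Cauchy--Binet formula. Since $X$ has orthonormal rows, $\cI$ can be generated by a QR factorization of $X$ in which each pivot column is drawn with probability proportional to its squared residual norm; see \cite[Remark~2.2]{CK} and \cite{Epp}. The procedure of \cite{Drm} takes the column with the largest residual norm instead.

Part (ii) of the next lemma is known \cite[Corollary~3.1]{CK}. We include the short proof.

\begin{Lemma}\label{lem:vs}
Let $A'$ be obtained from $A$ by one step with pivot pair $\{i,j\}$ and volume sampling.
\begin{itemize}
\item[(i)] For $l\notin\{i,j\}$ we have $\E\|A'_{il}\|_F^2\geq\|A_{il}\|_F^2/(n_j+1)$. The same holds with $i$ and $j$ interchanged.
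\item[(ii)] $\E\|X_\cI^{-1}\|_2^2\leq n_in_j+1$.
\end{itemize}
\end{Lemma}

\begin{proof}
(i) Let $x_a$ be the $a$th column of $X$. By the Cauchy--Binet formula, the probability of $a\notin\cI$ is $\det(I-x_ax_a^\top)=1-\|x_a\|^2$. Put $\Delta=\diag(\|x_a\|^2)$ and $Y=\widehat U^\top\left[\begin{smallmatrix}A_{il}\\A_{jl}\end{smallmatrix}\right]$. Then $A_{il}=XY$ and $\E\|A'_{il}\|_F^2=\operatorname{tr}(Y^\top\Delta Y)$. So it suffices to prove $X^\top X\preceq(n_j+1)\Delta$.

After deleting the zero columns of $X$, this is equivalent to $X\Delta^{-1}X^\top\preceq(n_j+1)I$. The matrix $X\Delta^{-1}X^\top$ has order $n_i$ and trace at most $n_i+n_j$. All its eigenvalues are at least $1$, because $\Delta\preceq I$. Hence none of them exceeds $n_j+1$. Complementary minors of an orthogonal matrix have equal moduli, so the rule is symmetric in $i$ and $j$.

(ii) Each minor of $X$ of order $n_i-1$ occurs in $n_j+1$ of the matrices $X_\cI$. The squares of those that omit a given row sum to one. Therefore
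\[
\E\|X_\cI^{-1}\|_F^2\leq\sum_\cI\|\operatorname{adj}X_\cI\|_F^2=n_i(n_j+1).
\]
All singular values of $X_\cI^{-1}$ are at least $1$, so $\|X_\cI^{-1}\|_2^2\leq\|X_\cI^{-1}\|_F^2-(n_i-1)$.
\end{proof}

By Markov's inequality, a sweep with volume sampling violates \eqref{cos} with probability at most $\gamma^2\sum_{i<j}(n_in_j+1)\leq n^2\gamma^2$. The relative decrease $1-S^2(A^{(M)})/S^2(A)$ lies in $[0,1]$. If its expectation is at least $\theta$ for all $A$, it follows that
\begin{equation}\label{derand}
\eta_\gamma(\pi,\cO)\leq1-\theta+n^2\gamma^2 .
\end{equation}

\subsection{The best constant for the class $\mathcal B_c^{(m)}$}

\begin{Theorem}\label{tm:serial}
Let $\pi=(n_1,\ldots,n_m)$, $m\geq3$, $\cO\in\mathcal B_c^{(m)}$, and
\[
\theta=\min_{3\leq p\leq m}\ \prod_{r=1}^{p-2}\frac1{n_{\tau_p(r)}+1}.
\]
Then
\[
1-\theta\leq\eta_\gamma(\pi,\cO)\leq1-\theta+n^2\gamma^2 .
\]
With volume sampling, the supremum of $\E S^2(A^{(M)})/S^2(A)$ over all $A$ with $S(A)>0$ equals $1-\theta$.
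\end{Theorem}

\begin{proof}
\emph{Upper bound.} Use volume sampling. The steps that precede column $p$ do not change $\sum_{i<p}\|A_{ip}\|_F^2$. Within column $p$, the block in position $(\tau_p(l),p)$ is changed before its annihilation only by the steps $\{\tau_p(r),p\}$, $r<l\leq p-1$. By Lemma~\ref{lem:vs}(i), it keeps in expectation at least the fraction $\theta$ of its squared norm. So column $p$ reduces $S^2$ by at least $\theta\sum_{i<p}\|A_{ip}\|_F^2$ in expectation. Sum over $p$ and apply \eqref{derand}.

\emph{Lower bound.} Let the minimum in $\theta$ be attained at $p$. Relabel the first $p-1$ blocks so that $\tau_p$ is the identity. Put $s=p-2$, $q=p-1$ and $w_r=\prod_{l\leq r}(n_l+1)^{-1}$, so that $w_0=1$ and $w_s=\theta$. Choose unit vectors $x\in V_p$ and $y\in V_q$. For $1\leq r\leq s$, let $g_r\in V_r$ and $D_r$ on $V_r$ be the parts of $J_{n_r+1}$ from Lemma~\ref{lem:flat}. For small $\varepsilon>0$ define
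\[
C=\sum_{r=1}^s\varepsilon^{s-r}\Big(D_r+\xi_rP_r^{(0)}+w_{r-1}^{-1/2}(xg_r^\top+g_rx^\top)\Big).
\]
The shifts $|\xi_r|\leq\varepsilon$ are chosen so that the first $s$ diagonal blocks have disjoint spectra. Let
\[
A=C+\mu\big(P_q^{(0)}+P_p^{(0)}-xx^\top\big)+R\,(xy^\top+yx^\top)+\sum_{l>p}\mu_lP_l^{(0)} .
\]
Here $\mu>\|C\|_2$, and the $\mu_l$ are distinct and larger than the norm of the sum of the other terms. In every run, all steps outside column $p$ are idle.

We claim that after the step $\{r,p\}$, $r\leq s$, block $p$ equals $(V_p\cap x^\perp)\oplus\spn(u_r)$, where $u_r$ is a unit vector in $\spn(x)\oplus V_1\oplus\cdots\oplus V_r$ with
\[
x^\top u_r=\sqrt{w_r}+o(1),\qquad u_r^\top Cu_r=O(\varepsilon^{s-r}).
\]
The estimates hold as $\varepsilon\to0$, uniformly in the run and in $R$. For $r=0$, that is, at the start of the column, take $u_0=x$. At the step $\{r,p\}$ the pivot submatrix is the direct sum of $\mu I$ on $V_p\cap x^\perp$ and of
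\[
\varepsilon^{s-r}\big(J_{n_r+1}+o(1)\big)\quad\text{on }\ \spn(u_{r-1})\oplus V_r .
\]
By Lemma~\ref{lem:force}, block $p$ keeps $V_p\cap x^\perp$ and receives exactly one unit eigenvector $u_r$ of the second summand. The eigenvalues of $J_{n_r+1}$ are simple, so with a suitable sign $u_{r-1}^\top u_r=(n_r+1)^{-1/2}+o(1)$. Since $x^\top u_r=(x^\top u_{r-1})(u_{r-1}^\top u_r)$, the claim follows.

Each of these $s$ steps reduces $S^2$ by at most $\|C\|_F^2$. The step $\{q,p\}$ reduces it by $R^2(x^\top u_s)^2=R^2(\theta+o(1))$, while $S^2(A)\geq R^2$. Choose first $\varepsilon$ small and then $R$ large. For any given $\zeta>0$ we obtain a matrix whose relative decrease is at most $\theta+\zeta$ on all runs. This proves $\eta_\gamma\geq1-\theta$.

With volume sampling, the expected relative decrease on that matrix is at most $\theta+\zeta+n^2\gamma^2$. Both $\zeta$ and $\gamma$ can be taken arbitrarily small, which proves the last assertion.
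\end{proof}

The best constant is not changed by transposing two adjacent disjoint pivot pairs. For equal blocks it is not changed by relabeling the blocks either. In this way we reach the row-cyclic ordering and the class $\mathcal B_r^{(m)}$ of \cite{HB}.

\begin{Corollary}\label{cor:serial}
Let all $m\geq3$ blocks have order $b$, and let $\cO$ be obtained from an ordering in $\mathcal B_c^{(m)}$ by these two operations. For the class $\ubce(\varrho)$, that is, for $\gamma$ from \eqref{gammab},
\[
0\leq\eta_\gamma(\pi,\cO)-\big(1-(b+1)^{-(m-2)}\big)\leq9\varrho^2m^2b\,4^{-b}.
\]
\end{Corollary}

Thus, for fixed $m$ and $b\to\infty$, we have $1-\eta_\gamma\sim b^{-(m-2)}$.

\section{General cyclic strategies}

The preceding example depends on the steps of one column being consecutive. With a more elaborate construction we can show that no cyclic ordering avoids an exponent proportional to $m$.

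\begin{Theorem}\label{tm:cyclic}
Let all $m\geq3$ blocks have order $b\geq3$, let $\cO$ be any cyclic ordering, and put $s=\min\{\lceil(m-2)/2\rceil,\,b-1\}$. Then
\[
1-(2/b)^s\leq\eta_\gamma(\pi,\cO)\leq1-(b+1)^{-2(m-2)}+n^2\gamma^2 .
\]
\end{Theorem}

\begin{proof}
Each off-diagonal block is changed by at most $2(m-2)$ steps before it is annihilated. The upper bound therefore follows from Lemma~\ref{lem:vs}(i) and \eqref{derand}. The lower bound is proved in Appendix~\ref{app:cyclic}.
\end{proof}

\begin{Remark}\label{rem:free}
Drop the cosine condition, and let block $i$ receive a uniformly random set of $b$ of the $2b$ eigenvectors. Then $\Delta$ in the proof of Lemma~\ref{lem:vs}(i) is replaced by $\frac12I$, and so $\E\|A'_{il}\|_F^2\geq\frac12\|A_{il}\|_F^2$. Hence some choice of permutations gives \eqref{strong} with $\eta=1-4^{-(m-2)}$ for every $b$. The dependence on $b$ in our lower bounds is thus caused by the condition \eqref{cos}, however small $\gamma$ is.
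\end{Remark}

\section{Several sweeps and arbitrary pivot sequences}

A slow sweep might be followed by a fast one, so the results above do not bound the number of sweeps. The next theorem does.

\begin{Theorem}\label{tm:many}
Let $m\geq3$, let $T,k\geq1$ be integers, and let every block have order at least $T(T+k)$. Fix $\gamma$ and a pivot sequence of length $L\leq TM/3$. If the sequence is not an initial part of a cyclic strategy, assume that steps with a zero pivot block are skipped. Then there is a symmetric matrix $A$ with $S(A)>0$ such that
\[
S^2(A^{(L)})>\Big(\frac k{k+1}\Big)^{T}S^2(A)
\]
for every execution of the method that satisfies \eqref{cos}.
\end{Theorem}

Taking $T=k=3\nu$ and using $(1+1/k)^k<e$, we obtain the following consequence.

\begin{Corollary}\label{cor:many}
Let all $m\geq3$ blocks have order at least $18\nu^2$, where $\nu\geq1$ is an integer. For every cyclic strategy and every $\gamma$ there is a symmetric matrix $A$ such that any $\nu$ sweeps satisfying \eqref{cos} leave $S(A^{(\nu M)})>0.6\,S(A)$.
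\end{Corollary}

By compactness, the matrices with this property form an open set. That set is invariant under shifts. Hence it contains positive definite matrices with simple eigenvalues and with condition number arbitrarily close to one.

The rest of this section proves Theorem~\ref{tm:many}.

\subsection{Three blocks}

Until Section~\ref{sec:end}, let $m=3$ and let the pivot sequence $e_1,\ldots,e_T$ satisfy $e_t\neq e_{t+1}$. Let $c_{t+1}$ be the index that is not in $e_t$, and choose $c_1\in e_1$. Then $c_t\neq c_{t+1}$, so we can write $e_t=\{c_t,j_t\}$. For $t<T$ we have $c_{t+2}\in e_t$. We call step $t$ a \emph{move} if $c_{t+2}=j_t$ and a \emph{stay} if $c_{t+2}=c_t$. In a cyclic strategy there are only moves.

For a path put
\[
\Pi_1=P_{c_1}^{(0)},\qquad\Pi_2=P_{c_2}^{(0)},\qquad\Pi_{t+2}=P_{c_{t+2}}^{(t)}\Pi_t=(I-Q_{t+1})\Pi_t .
\]
The range of $\Pi_t$ lies in $V_{c_t}^{(t-1)}$. Hence $Q_t\Pi_t=\Pi_t$ and $Q_t\Pi_{t+1}=0$. If the only nonzero blocks of $Y$ are in positions $(c_1,c_2)$ and $(c_2,c_1)$, these relations give, by induction,
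\begin{equation}\label{transport}
Y_{[t]}=\Pi_{t+1}Y\Pi_t^\top+\Pi_tY\Pi_{t+1}^\top,\qquad1\leq t\leq T .
\end{equation}
Take $Y=yx^\top$ with $x\in V_{c_1}$ and $y\in V_{c_2}$. This element survives if $x$ is carried along $c_1,c_3,\ldots$ by the odd steps and $y$ along $c_2,c_4,\ldots$ by the even steps. We force the two motions separately. Fix $r\in\{1,2\}$ and put
\[
\cT=\{t:\ 1\leq t<T,\ t\equiv r \ (\mathrm{mod}\ 2)\},\qquad\ell=|\cT| .
\]

\subsection{Acting at a prescribed step}

The main difficulty is that each pivot pair recurs, so a coupling intended for a late step would already act in the first sweep. We add several couplings that decay at different rates and cancel at all steps except the intended one. The rates come from element-wise Jacobi processes of order three. In $\R^3$ we use the partition $(1,1,1)$, and $h_l$ denotes the $l$th coordinate vector.

\begin{Lemma}\label{lem:clock}
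There is a set $\cG$ of symmetric matrices of order three with the following properties.
\begin{itemize}
\item[(i)] Each $G\in\cG$ has exactly one run. Its pivot submatrices have distinct eigenvalues, and its rotation angles satisfy $0<|\sin\phi_t|<\gamma$.
\item[(ii)] The functions $\omega_t(G)=\|\Pi_{t+1}h_{c_{3-r}}\|^2$, $t\in\cT$, computed on that run, are linearly independent on $\cG$.
\item[(iii)] For each $t<T$ there is $G\in\cG$ whose pivot submatrices at the steps $1,\ldots,t-1$ are nonsingular, and whose diagonal entry with index $j_t$ is zero after step $t$.
\end{itemize}
\end{Lemma}

\begin{proof}
See Appendix~\ref{app:clock}.
\end{proof}

\begin{Definition}
A \emph{control} on a partitioned space $\cX$ consists of a symmetric operator $K$ on $\cX$ and symmetric operators $F_t$, $t\in\cT$, of rank at most two on the initial block $c_r$. A path \emph{obeys} the control at step $t<T$ if this step splits $K+\Pi_tF_t\Pi_t^\top$ when $t\in\cT$, and splits $K$ when $t\notin\cT$.
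\end{Definition}

\begin{Lemma}\label{lem:real}
For every control on $\cX$ there are a partitioned space $\cZ$, with blocks of dimension at most $2\ell^2$, and symmetric operators $A_\delta$ on $\cX\oplus\cZ$ with the following property. Every limit path of runs for $A_\delta$ restricts to a path in $\cX$ that obeys the control at all steps $t<T$.
\end{Lemma}

\begin{proof}
By Lemma~\ref{lem:clock}(ii) there are $\ell$ matrices $G\in\cG$ for which the vectors $(\omega_t(G))_{t\in\cT}$ form a basis of $\R^\ell$. Expand each coordinate vector of $\R^\ell$ in this basis, and write each $F_t$ as a sum of at most two symmetric terms of rank one. This gives
\[
F_t=\sum_a\mu_a^{-1}\omega_t(G_a)f_af_a^\top,\qquad t\in\cT,
\]
with at most $2\ell^2$ terms. Here $G_a\in\cG$, $\mu_a\neq0$, the vector $f_a$ lies in block $c_r$ of $\cX$, and none of them depends on $t$. By rescaling the $f_a$ we make the $\mu_a$ distinct.

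Let $\cZ$ contain one copy of $\R^3$ for each $a$, and let $z_a$ be the vector $h_{c_{3-r}}$ in that copy. Define $A_\delta$ by \eqref{Adelta} with
\[
N=\bigoplus_a\mu_aI_3,\qquad G=\bigoplus_aG_a,\qquad B=\sum_az_af_a^\top .
\]
By Lemma~\ref{lem:first}, a limit path restricts on the $a$th copy to the run for $G_a$. By \eqref{transport},
\[
Z_t=\Pi_{t+1}B\Pi_t^\top=\sum_a(\Pi_{t+1}z_a)(\Pi_tf_a)^\top .
\]
If $t\not\equiv r$ (mod $2$), then $\Pi_tf_a=0$ and $Z_t=0$. If $t\in\cT$, then $Z_t^\top N^{-1}Z_t=\Pi_tF_t\Pi_t^\top$. Now apply Lemma~\ref{lem:second}.
\end{proof}

\subsection{Forcing the motion}

\begin{Proposition}\label{prop:control}
There are a partitioned space $\cX$, with blocks of dimension at most $1+k\ell$, and a unit vector $x$ in its block $c_r$ with the following property. For every $\varepsilon>0$ there is a control such that
\[
\|\Pi_{r+2\ell}\,x\|^2>\Big(\frac k{k+1}\Big)^\ell-\varepsilon
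\]
on every path that obeys it at all steps $t<T$.
\end{Proposition}

\begin{proof}
Put $w_r=1$. For $t\in\cT$ let $w_{t+2}=w_t$ if step $t$ is a stay, and $w_{t+2}=\frac k{k+1}w_t$ if it is a move. We prove the following statement for $t=r,r+2,\ldots,r+2\ell$. There is a space $\cX\ni x$ on which, for every $\varepsilon>0$, some control gives
\[
\big|\,\|\Pi_tx\|^2-w_t\big|<\varepsilon
\]
on all paths that obey it at the steps $1,\ldots,t-2$. Note that $\Pi_t$ depends only on these steps. Each move will add $k$ dimensions to every block, and a stay will add none.

For $t=r$ take $\cX=\spn(x)$. Suppose the statement holds for some $t\in\cT$. Multiplying a control by a positive number does not change the paths that obey it. So we may assume that the control with accuracy $\varepsilon$ has $\|K\|_2\leq\varepsilon^2$ and $\|F_s\|_2\leq\varepsilon^2$ for $s<t$. We keep these $F_s$, define $F_t$, and consider the paths that obey the new control at the steps $1,\ldots,t$. It suffices to show that $\|\Pi_{t+2}x\|^2=w_{t+2}$ on all limit paths for $\varepsilon\to0$.

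\emph{A stay.} Put $F_t=\varepsilon xx^\top$. On a limit path we have $\|\Pi_tx\|^2=w_t$, and step $t$ splits $(\Pi_tx)(\Pi_tx)^\top$. By Lemma~\ref{lem:force} the vector $\Pi_tx$ stays in block $c_t$. Hence $\Pi_{t+2}x=\Pi_tx$.

\emph{A move.} Take $G$ from Lemma~\ref{lem:clock}(iii), and let the unit vector $h_l^{(s)}$ span block $l$ after step $s$ of its run. Put $h'=h_{j_t}^{(t)}$ and $h''=h_{c_t}^{(t)}$. All sines and cosines of that run are nonzero, so
\[
\chi=(h')^\top\Pi_th_{c_r}\neq0 .
\]
Let $g$ and $D$ be the parts of $J_{k+1}$. Enlarge the space to $\cX\oplus(\R^3\otimes\R^k)$, where $h_l\otimes\R^k$ belongs to block $l$. Replace $K$ by
\[
K\oplus(G\otimes I_k+\varepsilon I_3\otimes D),
\]
and put
\[
F_t=\frac{\varepsilon}{\chi\sqrt{w_t}}\,(xv^\top+vx^\top),\qquad v=h_{c_r}\otimes g .
\]

For small $\varepsilon$, up to step $t-1$ the path is a direct sum of a path in $\cX$ and of the path with blocks $h_l^{(s)}\otimes\R^k$. Indeed, suppose this is true before step $s<t$. The compression to be split has norm $O(\varepsilon^2)$ on $\cX\cap W_s$. On each of the two subspaces $h_l^{(s)}\otimes\R^k$, $l\in e_s$, its spectrum is within $O(\varepsilon)$ of an eigenvalue of the $s$th pivot submatrix of $G$. These two eigenvalues are distinct and nonzero. So all three subspaces are spectral. Since $|\sin\phi_s|<\gamma$, Lemma~\ref{lem:force} puts $h_l^{(s)}\otimes\R^k$ in block $l$.

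The path in $\cX$ obeys the old control at these steps. Therefore $\|\Pi_tx\|^2\to w_t$, and $\Pi_tv=(\Pi_th_{c_r})\otimes g$.

At step $t$ the compression is $H_0+\varepsilon H_1+O(\varepsilon^2)$, where $H_0=d\,h''(h'')^\top\otimes I_k$ with a fixed $d\neq0$, and
\[
H_1=\big(h'(h')^\top+h''(h'')^\top\big)\otimes D+\frac{(\Pi_tx)(\Pi_tv)^\top+(\Pi_tv)(\Pi_tx)^\top}{\chi\sqrt{w_t}} .
\]
The projector $P=P_{c_t}^{(t)}$ commutes with this compression. Let $E$ be the projector onto the kernel of $H_0$. Since $E(PH_0-H_0P)E=0$, we get $E(PH_1-H_1P)E=O(\varepsilon)$. On a limit path $P$ commutes with $H_0$, hence with $E$, and hence with $EH_1E$.

On that path $u=\Pi_tx/\sqrt{w_t}$ is a unit vector in $V_{c_t}^{(t-1)}$, and $E\Pi_tv=\chi\,h'\otimes g$. So $EH_1E$ acts as $J_{k+1}$ on
\[
\spn(u)\oplus(h'\otimes\R^k)\subseteq W_t
\]
and as zero on the orthogonal complement. Step $t$ splits this operator, and the displayed subspace is spectral because $J_{k+1}$ is nonsingular. Every unit vector of $h'\otimes\R^k$ has a component of length $|\sin\phi_t|<\gamma$ in $V_{c_t}^{(t-1)}$. By Lemma~\ref{lem:force}, one eigenvector of $J_{k+1}$ goes to block $c_t$ and the other $k$ go to block $j_t=c_{t+2}$. Each has squared inner product $1/(k+1)$ with $u$. Hence $\|\Pi_{t+2}x\|^2=\frac k{k+1}w_t$.
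\end{proof}

\subsection{Proof of Theorem~\ref{tm:many}}\label{sec:end}

First consider three blocks and $T$ steps with $e_t\neq e_{t+1}$. Let $\ell_1$, $\ell_2$ be the values of $\ell$ for $r=1,2$. Then $\ell_1+\ell_2=T-1$ and $\{1+2\ell_1,\,2+2\ell_2\}=\{T,T+1\}$.

Combine Proposition~\ref{prop:control} with Lemma~\ref{lem:real} and take $\delta$ small. For $r=1,2$ this gives a symmetric operator $C_r$, on a space with blocks of dimension at most $1+k\ell_r+2\ell_r^2$, and a unit vector $x_r$ in block $c_r$, such that
\[
\|\Pi_{r+2\ell_r}x_r\|^2>\Big(\frac k{k+1}\Big)^{\ell_r}-\varepsilon
\]
on all runs for $C_r$. For small $\varepsilon$, relation \eqref{transport} yields
\[
\|(x_2x_1^\top)_{[T]}\|_F^2=\|\Pi_{1+2\ell_1}x_1\|^2\,\|\Pi_{2+2\ell_2}x_2\|^2>\Big(\frac k{k+1}\Big)^{T}
\]
on every direct sum of such runs. The two spaces together need at most $2+k(T-1)+2(\ell_1^2+\ell_2^2)$ dimensions in each block. Since $2(\ell_1^2+\ell_2^2)\leq T^2-1$, this number is at most $T(T+k)$. Lemma~\ref{lem:load} gives the required matrix.

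Now let $m\geq3$ be arbitrary. Each pivot pair lies in $m-2$ of the $\binom m3$ triples of indices. So some triple contains at most $3L/M\leq T$ terms of the pivot sequence. From these terms delete each one that equals its predecessor among them. In a cyclic strategy nothing is deleted. Let $T'\leq T$ terms remain. On the three chosen blocks use the matrix just constructed for these $T'$ terms, or any matrix with $S>0$ if $T'=0$. On the other blocks put distinct multiples of the identity that exceed its norm, and set all other off-diagonal blocks to zero.

All steps that involve a block outside the triple are then idle. The deleted steps have a zero pivot block and are skipped. The remaining steps form a run for the three-block matrix, and $(k/(k+1))^{T'}\geq(k/(k+1))^T$. This proves the theorem. \qed

\section{Conclusion and future work}

For $m\geq3$ fixed and large equal blocks, a better choice of permutations improves the guaranteed relative decrease in \cite[Theorem~3.1]{HB} from exponentially small in $b$ to $(1+o(1))\,b^{-(m-2)}$, and no further. As long as a cosine condition is imposed, no cyclic strategy and no bounded number of sweeps gives a contraction that is independent of the block size.

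Two gaps remain. For three blocks and the class $\ubce(\varrho)$, Corollaries~\ref{cor:serial} and~\ref{cor:many} place the worst-case number of optimally performed sweeps needed to halve the off-norm between $\Omega(\sqrt b)$ and $O(b)$. We have not determined its order. Nor do we know which cyclic ordering has the smallest exponent in Theorem~\ref{tm:cyclic}.

Our examples use widely separated scales and exact arithmetic, so they make no claim about typical matrices or about floating-point computation. They are built for a given pivot sequence. Hence they do not apply to pivots chosen from the current matrix, or to the expected behavior under random pivots studied in \cite{DS}.

\appendix
\section{Remaining proofs}

\subsection{Proof of Lemma~\ref{lem:second}}\label{app:second}

Lemma~\ref{lem:first} applies with $0\oplus N$ as the leading term. So the limit projectors leave $\cX$ and $\cZ$ invariant, and the part of $\lim\delta^{-1}\off(A_\delta)_{[t]}$ that maps $\cX$ to $\cZ$ is $B_{[t]}$. Write $u_0$ and $u_1$ for the components of a vector $u$ in $\cX$ and $\cZ$. Since $(A_\delta u)_1=\delta Bu_0+N_\delta u_1$, we have
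\begin{equation}\label{schur}
w^\top A_\delta u=\delta^2w_0^\top Ku_0+(A_\delta w)_1^\top N_\delta^{-1}(A_\delta u)_1
\end{equation}
for all $u$ and $w$.

Let $e_t=\{i,j\}$. In the run for $A_\delta$, choose orthonormal bases of $V_i^{(t)}$ and $V_j^{(t)}$ that consist of eigenvectors of the compression of $A_\delta$. Pass to a subsequence along which they converge. The limits are eigenvectors of $0\oplus N$. Hence the vectors whose eigenvalues tend to zero converge to bases of $V_i^{(t)}\cap\cX$ and $V_j^{(t)}\cap\cX$ for the limit path.

Let $u$ be such a vector, with eigenvalue $\lambda\to0$ and limit $\bar u$. By \eqref{offt},
\[
A_\delta u=\lambda u+(I-Q_t)\off(A_\delta)_{[t]}u .
\]
The component in $\cZ$ gives $(N_\delta-\lambda I)u_1=O(\delta)$. Thus $u_1=O(\delta)$ and $\lambda u_1=o(\delta)$. It follows that $\delta^{-1}(A_\delta u)_1\to Z_t\bar u$.

If $u\in V_i^{(t)}$ and $w\in V_j^{(t)}$ are two such vectors, the left side of \eqref{schur} is zero. Dividing by $\delta^2$ and passing to the limit, we obtain $\bar w^\top(K+Z_t^\top N^{-1}Z_t)\bar u=0$. \qed

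\subsection{Proof of the lower bound in Theorem~\ref{tm:cyclic}}\label{app:cyclic}

Let $\{p,q\}$ be the last pair of $\cO$. After interchanging $p$ and $q$ if necessary, there are $s$ indices $r\notin\{p,q\}$ for which $\{r,q\}$ precedes $\{r,p\}$. Relabel the blocks so that these indices are $1,\ldots,s$ and the steps $t_r$ with $e_{t_r}=\{r,p\}$ satisfy $t_1<\cdots<t_s$. Put $w_r=(2/b)^r$.

\emph{Construction.} Let
\[
\cX=\spn(x)\oplus E_1\oplus\cdots\oplus E_s,\qquad E_r=\spn(v_r)\oplus L_r .
\]
The orthonormal vectors $x,v_1,\ldots,v_s$ lie in block $p$, and $L_r$ is a subspace of block $r$ of dimension $b-2$. Let $J_b$ act on $\spn(x)\oplus\spn(v_r)\oplus L_r$, in this order. It has the form $a(xv_r^\top+v_rx^\top)+K_r$, where $K_r$ acts on $E_r$. By Lemma~\ref{lem:flat}, the compressions of $K_r$ to $\spn(v_r)$ and to $L_r$ are nonsingular.

Let $\cZ$ have the orthonormal basis $z_r,z_r'$, $1\leq r\leq s$, with $z_r$ and $z_r'$ in block $r$. No block of $\cX\oplus\cZ$ has dimension larger than $b$. For small $\varepsilon>0$ put $f_r=-\varepsilon^{s-r}a\,w_{r-1}^{-1/2}$, and define $A_\delta$ by \eqref{Adelta} with $G=0$ and
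\begin{gather*}
N=\sum_rr\big(z_r(z_r')^\top+z_r'z_r^\top\big),\qquad B=\sum_r\big(z_rx^\top+rf_rz_r'v_r^\top\big),\\
K=\sum_r\Big(\varepsilon^{s-r}K_r-f_r(xv_r^\top+v_rx^\top)\Big).
\end{gather*}

Consider a limit path for $\delta\to0$. Each eigenspace of $N$ is a line in one block, so by Lemma~\ref{lem:first} the vectors $z_r$ and $z_r'$ stay in block $r$. Hence $B_{[t]}=\sum_r(z_rx_{r,t}^\top+rf_rz_r'v_{r,t}^\top)$. Here $x_{r,t}$ and $v_{r,t}$ arise from $x$ and $v_r$ by applying $I-Q_{t'}$ at each step $t'\leq t$ with $r\in e_{t'}$. From now on we restrict the path to $\cX$, where all blocks other than $p,1,\ldots,s$ are zero. By Lemma~\ref{lem:second}, step $t$ splits
\[
H_t=\sum_r\big(\varepsilon^{s-r}K_r+f_rR_{r,t}\big),
\]
where
\[
R_{r,t}=\begin{cases}-xv_r^\top-v_rx^\top,&r\in e_t,\\
x_{r,t-1}v_{r,t-1}^\top+v_{r,t-1}x_{r,t-1}^\top-xv_r^\top-v_rx^\top,&r\notin e_t .\end{cases}
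\]

\emph{The space $E_r$ is inactive before step $t_r$.} Let $\cU_t$ be the sum of the blocks $V_l^{(t)}$ with $t_l\leq t$. We claim that, for small $\varepsilon$ and all $t<t_r$,
\begin{equation}\label{inv}
V_r^{(t)}=L_r,\qquad v_{r,t}=v_r\in V_p^{(t)},\qquad x-x_{r,t}\in\cU_t .
\end{equation}
This is true for $t=0$. Assume it at all times before $t$, where $t\leq t_s$, and let $l$ be the smallest index with $t_l\geq t$.

First, $Q_tR_{r,t}Q_t=0$ whenever $t<t_r$. If $p\notin e_t$, this follows from $Q_tv_r=0$. If $e_t=\{p,i\}$, then $i\neq r$. Also, block $i$ is not a part of $\cU_{t-1}$, because each pair occurs only once. Thus $Q_t\cU_{t-1}=\{0\}$ and $Q_tx_{r,t-1}=Q_tx$, which again gives the assertion.

Next, put $\cY=\spn(x)\oplus E_1\oplus\cdots\oplus E_{l-1}$. By \eqref{inv}, all projectors before step $t$ leave $E_l,\ldots,E_s$, and therefore $\cY$, invariant. So the terms of $H_t$ with $r<l$ act on $\cY$, and they have norm $O(\varepsilon^{s-l+1})$. If $t=t_l$, the term with $r=l$ acts on $\cY\oplus E_l$ and has norm $O(\varepsilon^{s-l})$.

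For each $r$ with $t<t_r$, the subspace $E_r\cap W_t$ is $\{0\}$, $\spn(v_r)$ or $L_r$. It is invariant under the compression of $H_t$, and the eigenvalues on it are fixed nonzero multiples of $\varepsilon^{s-r}$. For small $\varepsilon$ it is therefore a spectral subspace, and by Lemma~\ref{lem:force} it stays in its block. This gives $V_r^{(t)}=L_r$ and $v_r\in V_p^{(t)}$.

It follows that $\cU_{t-1}\subseteq\cU_t$. Indeed, a block of $\cU_{t-1}$ can be paired only with another such block, with a zero block, or with some $L_r$ that does not move. Finally, let $r\in e_t$ and $t<t_r$. Then $p\notin e_t$, so $v_{r,t}=v_r$. The vector $x_{r,t-1}\in x+\cU_{t-1}$ is orthogonal to $L_l,\ldots,L_s$, so $Q_tx_{r,t-1}\in\cU_{t-1}$. This proves \eqref{inv}.

\emph{The steps $t_l$.} Now let $\varepsilon\to0$ and consider a limit of such paths. Block $p$ changes only at the steps $t_1,\ldots,t_s$. Suppose that $\|P_p^{(t-1)}x\|^2=w_{l-1}$ for $t=t_l$, which is true for $l=1$. Since $x\perp L_l$, the vector $u=Q_tx/\sqrt{w_{l-1}}$ is a unit vector in block $p$.

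The projectors up to and including step $t$ leave $\cY\oplus E_l$ invariant. On this subspace the compression of $\varepsilon^{l-s}H_t$ tends to the operator that acts as $J_b$ on $\spn(u,v_l)\oplus L_l$ and as zero elsewhere. So step $t$ of the limit path splits that operator. By Lemma~\ref{lem:force}, block $p$ receives exactly two of the $b$ eigenvectors of $J_b$. Hence $\|P_p^{(t)}x\|^2=(2/b)\,w_{l-1}=w_l$.

\emph{Conclusion.} Add a one-dimensional space $\spn(y)$ in block $q$. The operator $(yx^\top)_{[t]}$ can change only at steps that involve $q$. At a step $\{q,i\}$ with $i\neq p$, block $i$ of $\cX$ is zero or equals $L_i$, because $\{i,q\}$ precedes $\{i,p\}$ for $1\leq i\leq s$. Thus $Q_tx=0$ at these steps. At the last step $\|Q_Mx\|^2=w_s$. Therefore $\|(yx^\top)_{[M]}\|_F^2=1-w_s$ on all the limit paths.

Given $\beta<1-w_s$, choose first $\varepsilon$ and then $\delta$ small. Lemma~\ref{lem:load} applies with $C_1=A_\delta$ and with $C_2=0$ on $\spn(y)$. It gives $\eta_\gamma(\pi,\cO)\geq\beta$. \qed

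\subsection{Proof of Lemma~\ref{lem:clock}}\label{app:clock}

Consider symmetric matrices of order three whose entry in position $(c_2,j_1)$ is zero, and apply the element-wise method with $|\phi_t|\leq\pi/4$. Before step $t$ the entry in position $(c_{t+1},j_t)$ is zero. We describe the matrix at that moment by its \emph{state} $(d_1,d_2,d_3,\alpha,\beta)$. The $d_l$ are the diagonal entries, $\alpha$ is the square of the pivot, and $\beta$ is the square of the entry in position $(c_t,c_{t+1})$. Let the initial state range over the box
\[
|d_l-l|<\varepsilon_0\ \ (l=1,2,3),\qquad0<\alpha,\beta<\varepsilon_0 ,
\]
and let $\cG$ consist of the corresponding matrices and all their shifts by multiples of $I$.

The off-norm does not increase, and each step changes a diagonal entry by at most the modulus of the pivot. So for small $\varepsilon_0$ the diagonal stays close to $(1,2,3)$ during all $T$ steps, and $|\sin\phi_t|<\gamma\leq1/\sqrt2$. The other assignment of the two eigenvectors would violate \eqref{cos}. Hence this is the only run.

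Put $\Delta=d_{c_t}-d_{j_t}$ and $R=\operatorname{sign}(\Delta)\sqrt{\Delta^2+4\alpha}$. Let $\rho_t=\sin^2\phi_t$ for a move and $\rho_t=\cos^2\phi_t$ for a stay. Step $t<T$ is given by
\begin{gather*}
\cos2\phi_t=\Delta/R,\qquad d'_{c_t}=\tfrac12(d_{c_t}+d_{j_t}+R),\qquad d'_{j_t}=\tfrac12(d_{c_t}+d_{j_t}-R),\\
\alpha'=(1-\rho_t)\beta,\qquad\beta'=\rho_t\beta .
\end{gather*}
Thus $\alpha$ and $\beta$ stay positive and no angle is zero. This proves (i).

The old state is a rational function of the new one. Indeed, $d_{c_t}+d_{j_t}$ and $d_{c_{t+1}}$ are unchanged, and
\begin{gather*}
\beta=\alpha'+\beta',\qquad\rho_t=\beta'/\beta,\qquad R=d'_{c_t}-d'_{j_t},\\
\Delta=\pm(1-2\rho_t)R,\qquad\alpha=\rho_t(1-\rho_t)R^2,
\end{gather*}
where the sign depends only on the type of the step. So each step is a diffeomorphism between open subsets of $\R^5$, and the states before step $t$ fill a connected open set.

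On that set, $\rho_1,\ldots,\rho_{t-1}$ and all diagonal entries that have occurred so far are rational functions of the state. The function $R$ is not rational, because $\Delta^2+4\alpha$ has degree one in $\alpha$. Hence neither $\rho_t$ nor $d'_{j_t}$ is rational.

The function $\omega_r$ is positive, and $\omega_{t+2}=\rho_{t+1}\omega_t$. As functions of the state before step $t+1$, the functions $\omega_r,\omega_{r+2},\ldots,\omega_t$ are rational, while $\omega_{t+2}$ is not. So $\omega_{t+2}$ is not in their span, which proves (ii).

The eigenvalues of the pivot submatrices at the steps $1,\ldots,t-1$ are among the diagonal entries that have occurred before step $t$. Each of them differs from $d'_{j_t}$ by a real analytic function that is not identically zero. Choose a state at which all these differences are nonzero, and shift the corresponding initial matrix by $-d'_{j_t}I$. This proves (iii). \qed

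\end{document}
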